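# Generic Uniqueness of Block Term Tensor Decompositions with Large Terms and Few Slices

Claude

*Autonomous unpublished manuscript*

***Abstract*—De Lathauwer's uniqueness criterion for the decomposition of a $J\times K\times I$ tensor into $R$ terms of multilinear rank $(L_r,L_r,1)$ assumes $I\ge R$. We remove this assumption for generic terms, without imposing full column rank on another factor. Let $L=\max L_r$ and let $D$ be the number of parameters. Generic uniqueness requires $D\le IJK$ and $R-1\le (J-L)(K-L)$. For arbitrary ranks $L_r$ we prove that $D\le(1-\varepsilon)(I-1)JK$ is sufficient, provided that $R\le\varepsilon(J-L)(K-L)/8$ and $\min\{J,K\}\ge L+12/\varepsilon$. If $\min\{J,K\}\ge L+2I$, and the ranks are all equal or all at most $\max\{J,K\}/2-1$, then $D\le (I-4)JK$ is sufficient.**

## I. INTRODUCTION

A *block term decomposition* (**BTD**) writes a tensor as a sum of tensors of low multilinear rank [1]. The case most used in signal separation is

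$$\mathcal T=\sum_{r=1}^R E_r\otimes a_r, \tag{1}$$

where the $J\times K$ matrix $E_r$ has rank $L_r$ and represents a source, and the vector $a_r$ lists the weights of that source in $I$ observed mixtures. The mixtures are the $I$ slices of $\mathcal T$. They determine the sources when (1) is unique, so one would like to know how few slices are enough.

De Lathauwer [2] settled the case of linearly independent $a_r$, which requires $I\ge R$. In that case (1) is unique if and only if every combination $\sum w_rE_r$ with at least two nonzero coefficients has rank larger than $\max\{L_r:w_r\ne0\}$. Yang, Kang, Peng, Liu and Cheng [3, Theorem II.1] gave a geometric proof. They applied the criterion to generic terms under hypotheses that include $I\ge R$ and $K\ge\sum L_r$ [3, Theorem III.3]; see also [4].

The strongest conditions for generic uniqueness that we know for general $L_r$ are due to Domanov and De Lathauwer [5]. For equal ranks $L$ they prove it when $R\le\min\{I,(J-L)(K-L)\}$. For arbitrary ranks they prove it when $\sum L_r\le\min\{K,(I-1)(J-1)\}$ and $J\ge\max_{r\neq s}(L_r+L_s)$. Every condition in their survey [5, Table 1.1] requires

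$$I\ge R\qquad\text{or}\qquad \max\{J,K\}>\sum L_r-\min L_r. \tag{2}$$

In this paper neither alternative in (2) is assumed. We show that, under explicit side conditions, the number of slices needed is close to $D/(JK)$, where

$$D=\sum_{r=1}^R\big(I-1+L_r(J+K-L_r)\big)$$

is the number of parameters in (1). The main results are Theorems III.2 and III.4, and Corollaries III.3 and III.5 are the two statements in the abstract. The ranks may be proportional to $J$ and $K$, and $I$ may stay bounded. For a $251\times251\times20$ tensor and terms of rank $25$, for instance, (2) allows at most $20$ terms. We obtain uniqueness for $99$, and more than $105$ is impossible.

For rank-one terms, bounds close to the parameter count go back to Strassen [6] and to Bocci, Chiantini and Ottaviani [7], and we claim no improvement in that case. From them we take the idea of using a spare dimension to pass from finitely many decompositions to one. Splitting a tangent space computation by specializing to coordinate subspaces is the method of [6], [8]. Recovering lost directions as limits is in the spirit of the differential Horace method [9]. The general non-defectivity bound $R\le IJK/n-n$ of [10], where $n$ is the dimension of the variety of terms, applies to equal ranks but is empty once $L^2\ge I$. Our additional ingredient is a degeneration that allows the column spaces of large terms to overlap.

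### A. Block terms in geometric language

We work over $\mathbb C$ and put $A=\mathbb C^I$, $B=\mathbb C^J$, $C=\mathbb C^K$. Throughout,

$$1\le L_1\le\dots\le L_R=L\le\min\{J,K\},\qquad N=\sum_r L_r .$$

The ranks stay fixed when the *format* $J\times K\times I$ changes.

**Definition I.1.** Let $X_r=\{E\otimes a:\operatorname{rank}E\le L_r\}\subset B\otimes C\otimes A$. A *decomposition* is a point of the irreducible variety $\mathcal Y=X_1\times\dots\times X_R$, which has dimension $D$. The sum of its terms is denoted by $\sigma(y)$. A decomposition is *exact* if $a_r\neq0$ and $\operatorname{rank}E_r=L_r$ for all $r$.

**Definition I.2.** A decomposition $y$ is *essentially unique* if every $y'\in\mathcal Y$ with $\sigma(y')=\sigma(y)$ has the same terms up to order. The BTD is *generically unique* if this holds on a dense Zariski open subset of $\mathcal Y$.

Competing decompositions may thus have smaller ranks or fewer nonzero terms. Generic uniqueness implies essential uniqueness for almost all real factors, because a proper complex subvariety meets the real parameter space in a null set.

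**Definition I.3.** The format is *non-defective* if $\dim\sigma(\mathcal Y)=D$.

In a non-defective format, the fiber of $\sigma$ through a generic point is finite. It also consists of exact decompositions, since the image of the non-exact ones has dimension less than $D$.

Let $B_r\subset B$ and $C_r\subset C$ be the column and row spaces of $E_r$. At an exact decomposition the tangent space to $X_r$ is

$$\Theta_r=(B_r\otimes C+B\otimes C_r)\otimes a_r+E_r\otimes A. \tag{3}$$

By Terracini's lemma [11, Section 5.3], the format is non-defective if and only if $\sum\Theta_r$ generically has dimension $D$, that is, if and only if this sum is generically direct.

**Remark I.4.** In a defective format the generic fibers of $\sigma$ are infinite. By the constant rank theorem this is also true over $\mathbb R$. Hence generic uniqueness requires

$$D\le IJK,\qquad R-1\le(J-L)(K-L). \tag{4}$$

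Indeed, if the second inequality fails, a nontrivial combination $\sum_{r<R}w_rE_r$ lies in $B_R\otimes C+B\otimes C_R$. Tensoring it with $a_R$ gives a relation among the $\Theta_r$.

### B. Outline of the paper

Section II reduces generic uniqueness to non-defectivity of a slightly smaller format, and non-defectivity to a combinatorial problem. Section III solves that problem in two ways and derives the main results. Section IV evaluates the bounds for some separation problems.

## II. CRITERIA OF UNIQUENESS

For a decomposition $y$, let $S(y)=\sum_r B_r\otimes a_r\subset B\otimes A$, the sum being over the nonzero terms.

**Lemma II.1.** *Suppose that $J\times K\times I$ is non-defective. Then $J\times(K+1)\times I$ is non-defective. Moreover, for generic $y$ in the larger format, $\sigma(y')=\sigma(y)$ implies $S(y')=S(y)$.*

*Proof.* Let $y\mapsto\bar y$ delete the last column of each $E_r$. If $\bar y$ is exact, the decompositions above it are obtained by appending to each $\bar E_r$ an arbitrary column $b_r$ from its column space. The part of $\sigma(y)$ so added is $z=\sum b_r\otimes a_r$, and $S(y)=S(\bar y)$.

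Take $\bar y$ generic, and let $\bar y_1=\bar y,\dots,\bar y_k$ be the points of its fiber under $\sigma$. They are all exact. The sum defining each $S(\bar y_i)$ is direct. Otherwise a nontrivial relation $\sum b_r\otimes a_r=0$ would give infinitely many points of the fiber, with terms $(\bar E_r+b_r\otimes c)\otimes a_r$ for $c\in C$. Thus every $S(\bar y_i)$ has dimension $N$.

If $\sigma(y')=\sigma(y)$, then $y'$ lies above some $\bar y_i$ and $z\in S(\bar y_i)$. By directness, $i$ and $z$ determine $y'$. So the fiber through $y$ is finite, and the larger format is non-defective.

Finally, a generic $z\in S(\bar y)$ lies in none of the spaces $S(\bar y_i)$ that differ from $S(\bar y)$. The points $y$ that violate the last assertion therefore form a constructible set which is not dense in the generic fiber of $y\mapsto\bar y$. Such a set is not dense. □

**Theorem II.2.** *Let $I\ge2$ and $L<\min\{J,K\}$. If $(J-1)\times(K-1)\times I$ is non-defective, then the BTD is generically unique in the format $J\times K\times I$.*

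*Proof.* Put $K^*=\max\{K,N\}$. By Lemma II.1 and its transpose, the formats $(J-1)\times K^*\times I$ and $J\times(K-1)\times I$ are non-defective.

First let $y^*$ be generic in the format $J\times K^*\times I$. Its row spaces $C_r$ are independent, and no two of its vectors $a_r$ are proportional. By the transpose of Lemma II.1, any decomposition $(E_s'\otimes a_s')_s$ with the same sum satisfies

$$\sum_s C'_s\otimes a_s'=\bigoplus_r C_r\otimes a_r .$$

An element $\sum c_r\otimes a_r$ of the right side has rank at least two if two of the $c_r$ are nonzero. Hence each nonzero term $E_s'\otimes a_s'$ lies in one of the spaces $B\otimes C_r\otimes a_r$. These spaces are independent, so the terms lying in the $r$th one add up to the $r$th term of $y^*$, which is nonzero. There are at most $R$ terms, so each space contains exactly one. Thus $y^*$ is essentially unique.

Now let $y$ be generic in the format $J\times K\times I$. It is obtained from such a $y^*$ by deleting $K^*-K$ columns, and $S(y)=S(y^*)$. If $\sigma(y')=\sigma(y)$, then $S(y')=S(y)$ by Lemma II.1. Each of the deleted $J\times I$ layers of $\sigma(y^*)$ therefore lies in $S(y')$. So we can extend $y'$ to a decomposition of $\sigma(y^*)$ by appending to each $E'_s$ columns from its own column space. This extension has the same terms as $y^*$, and hence $y'$ has the same terms as $y$. □

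To prove non-defectivity we let the $B_r$ tend to coordinate subspaces and take $E_r$ of rank one. In the limit the spaces (3) overlap. The following data specify the rows in which the lost directions are recovered.

**Definition II.3.** An *arrangement* consists of

- a set $U_r\subset\{1,\dots,J\}$ of $L_r$ rows and a *marked row* $j(r)\in U_r$, for each $r$;
- a *target row* $\ell(s,i)\notin U_s$, for each $s$ and each $i\in U_s$, such that $\ell(r,i)=\ell(s,i)$ whenever $j(r)=j(s)=i$.

Write $P_j=\{s:j\in U_s\}$ and $M_j=\{r:j(r)=j\}$, with cardinalities $p_j$ and $m_j$. A *collision* is a pair $(s,r)$ with $s\ne r$ and $j(r)\in U_s$. It is *sent* to the row $\ell(s,j(r))$. Let $Y_j$ be the set of collisions sent to $j$, and let $Z_j$ be the set of their second entries.

If $(s,r)\in Y_j$, then $s\notin P_j$ and $r\notin M_j$.

**Theorem II.4.** *The format $J\times K\times I$ is non-defective if it has an arrangement such that, for every row $j$,*

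*(a) $L+m_j+|Z_j|\le K$;*

*(b) $1+\#\{s:(s,r)\in Y_j\}\le I-p_j$ for each $r\in Z_j$;*

*(c) $\sum_{s\notin P_j}L_s+|Y_j|\le(I-p_j)(K-m_j)$.*

*Proof.* Choose vectors $a_r$, lists of $L_r$ vectors spanning subspaces $B_r$ and $C_r$, and a linear combination $E_r$ of the products of these spanning vectors. Define $\Theta=\sum\Theta_r$ by (3), even if $E_r$ has rank less than $L_r$. Then $\Theta$ is the column space of a matrix that depends polynomially on the choices. For generic choices it is the sum of the tangent spaces at a generic decomposition. By semicontinuity of rank, it suffices to find one choice with $\dim\Theta\ge D$.

*Step 1: degeneration.* Let $e_1,\dots,e_J$ be the standard basis of $B$. If $M_i\ne\emptyset$, let $\ell(i)$ be the common value of $\ell(r,i)$ for $r\in M_i$. For a parameter $t\neq0$, let $B_s$ be spanned by the vectors

$$b_{s,i}=\begin{cases}e_i+s\,t^2e_{\ell(s,i)}&\text{if } M_i\neq\emptyset\text{ and }\ell(s,i)=\ell(i),\\ e_i+t\,e_{\ell(s,i)}&\text{otherwise,}\end{cases}\qquad i\in U_s .$$

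Let $c_r$ be the first spanning vector of $C_r$, and take $E_r=b_{r,j(r)}\otimes c_r$. The $a_r$ and $C_r$ do not depend on $t$.

Let $(s,r)\in Y_j$ and $i=j(r)$. The tensor $b_{s,i}\otimes c_r\otimes a_s$ lies in $\Theta_s$, and $b_{r,i}\otimes c_r\otimes a_s$ lies in $\Theta_r$. Furthermore,

$$b_{s,i}-b_{r,i}=(s-r)t^2e_j\qquad\text{or}\qquad b_{s,i}-b_{r,i}=t\,e_j-r\,t^2e_{\ell(i)} .$$

After division by $(s-r)t^2$ or by $t$, the difference of the two tensors is an element of $\Theta$ that tends to $e_j\otimes c_r\otimes a_s$ as $t\to0$.

These limits, together with the limits of the evident generators of the spaces (3), span $\bigoplus_j e_j\otimes W_j$, where

$$W_j=\sum_{s\in P_j}C\otimes a_s+\sum_{r\in M_j}c_r\otimes A+\sum_{s\notin P_j}C_s\otimes a_s+\sum_{(s,r)\in Y_j}\langle c_r\otimes a_s\rangle. \tag{5}$$

Therefore $\dim\Theta\ge\sum_j\dim W_j$ for small $t\ne0$.

*Step 2: one row.* We claim that, for generic $a_s$ and generic spanning vectors of the $C_s$,

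$$\dim W_j\ge IK-(I-p_j)(K-m_j)+\sum_{s\notin P_j}L_s+|Y_j|. \tag{6}$$

This is an open condition, so we may verify it with a different special choice for each $j$.

Fix $j$ and put $q=I-p_j$, which is nonnegative by (a) and (c). Choose the $a_s$ so that any $I$ or fewer of them are independent. Let the $c_r$ with $r\in M_j\cup Z_j$ be distinct members of a basis $f_1,\dots,f_K$ of $C$. Let $\Omega$ be the set of the $K-m_j$ indices not used by $M_j$.

For $s\notin P_j$, let $\Gamma_s\subset\Omega$ consist of the indices of the $c_r$ with $(s,r)\in Y_j$, together with the index of $c_s$ if $s\in Z_j$. Put $n_s=L_s-1$ if $s\in Z_j$, and $n_s=L_s$ otherwise. Let $x_k$ be the number of sets $\Gamma_s$ that contain $k$. Conditions (b) and (c) give

$$x_k\le q,\qquad \sum_{s\notin P_j} n_s+\sum_{k\in\Omega} x_k\le q|\Omega|. \tag{7}$$

We look for sets $\Delta_s\subset\Omega\setminus\Gamma_s$ with $|\Delta_s|=n_s$ such that each $k$ lies in at most $q-x_k$ of them. By the integral max-flow min-cut theorem, they exist if every set $X$ of terms outside $P_j$ satisfies

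$$\sum_{s\in X}n_s\le\sum_{k\in\Omega}\min\big\{q-x_k,\ \#\{s\in X:k\notin\Gamma_s\}\big\}.$$

If $|X|\ge q$, each minimum equals $q-x_k$, and the inequality follows from (7). If $|X|<q$, each index not used by $M_j\cup Z_j$ contributes $|X|$. By (a) there are at least $L$ such indices, and the inequality holds again.

For $s\notin P_j$, take as spanning vectors of $C_s$ the $f_k$ with $k\in\Delta_s$, preceded by $c_s$ if $s\in Z_j$. The quotient of $C\otimes A$ by the first two sums in (5) is

$$\bigoplus_{k\in\Omega}f_k\otimes\big(A/\langle a_s:s\in P_j\rangle\big),$$

which has dimension $q(K-m_j)$. The last two sums in (5) are spanned by the tensors $f_k\otimes a_s$ with $k\in\Gamma_s\cup\Delta_s$. There are $\sum_{s\notin P_j}L_s+|Y_j|$ of them. Each $k$ occurs with at most $q$ values of $s$, so they are independent in the quotient. This proves (6).

*Step 3: summation.* We have $\sum p_j=N$ and $\sum m_j=R$. The number of collisions is $\sum|Y_j|=\sum p_jm_j-R$. Adding (6) over all rows gives

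$$\sum_j\dim W_j\ge NK+RI-\sum_jp_jm_j+\sum_sL_s(J-L_s)+\sum_j|Y_j|=D. \qquad\square$$

## III. CONDITIONS FOR GENERIC UNIQUENESS

We choose the sets $U_r$ by McNaughton's wrap-around rule from scheduling [12].

**Lemma III.1.** *Let $n\ge L$ and $m\ge R/n+1$ be integers. There are cyclic intervals $U_r$ of lengths $L_r$ in $\{1,\dots,n\}$, and rows $j(r)\in U_r$, such that for every $j\le n$:*

*(i) $\lfloor N/n\rfloor\le p_j\le\lceil N/n\rceil$;*

*(ii) $\sum_{r\in P_j}w_r\le\frac1n\sum_rL_rw_r+w_1$ whenever $w_1\ge\dots\ge w_R\ge0$;*

*(iii) $m_j\le m$.*

*Proof.* Put $\Lambda_r=L_1+\dots+L_r$, and let $U_r$ consist of the residues of $\Lambda_{r-1}+1,\dots,\Lambda_r$ modulo $n$. Then $|P_j\cap\{1,\dots,r\}|$ is $\lfloor\Lambda_r/n\rfloor$ or $\lceil\Lambda_r/n\rceil$, which gives (i). With $w_{R+1}=0$, summation by parts gives

$$\sum_{r\in P_j}w_r\le\sum_r(w_r-w_{r+1})(\Lambda_r/n+1),$$

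and this is (ii). Taking $w_r=1/L_r$, we find for any set $X$ of terms that

$$|X|=\sum_{r\in X}\sum_{j\in U_r}\frac1{L_r}\le m\,\Big|\bigcup_{r\in X}U_r\Big|.$$

Hall's marriage theorem, applied with $m$ copies of each row, yields (iii). □

The first main result places no restriction on the relative sizes of the terms.

**Theorem III.2.** *The BTD is generically unique if there are integers $u,v\ge L$ such that*

$$R\le u(K-v-2),\qquad R\le(J-u-1)(v-L+1), \tag{8}$$

$$\sum_{r=1}^RL_r(u+v-L_r)\le(I-1)uv. \tag{9}$$

*In particular, if $R+L+2\le\min\{J,K\}$, it is generically unique whenever*

$$\sum_{r=1}^R L_r(J+K-5-L_r)\le(I-1)(J-2)(K-3).$$

*Proof.* Put $m=K-1-v$ and $\rho=J-1-u$. By (8), $m\ge R/u+1$ and $\rho\ge1$. By (9), $I\ge2$. In view of Theorem II.2, it suffices to verify the conditions of Theorem II.4 in the format $(u+\rho)\times(v+m)\times I$.

Apply Lemma III.1 to the first $u$ rows, and reserve the other $\rho$ rows as targets. We assign to each $i\le u$ one reserved row, which serves as $\ell(s,i)$ for all $s\in P_i$. The *load* of a reserved row is the sum of the $m_i$ over the rows $i$ assigned to it.

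Assign $i=1,2,\dots$ in turn, and move to a new reserved row as soon as the current load is at least $v-L+1$. No load then exceeds $v-L+m$. By (8), all $R$ marks have been placed by the time the reserved rows are exhausted. Any remaining rows $i$ have $m_i=0$ and may be assigned arbitrarily.

*Case (i): $j\le u$.* Here $Y_j=\emptyset$, so (b) is vacuous, and (a) follows from $L\le v$ and $m_j\le m$. By Lemma III.1(ii) and (9),

$$p_jv+\sum_{s\notin P_j}L_s=N+\sum_{s\in P_j}(v-L_s)\le\frac1u\sum_rL_r(u+v-L_r)+v\le Iv .$$

Since $v\le v+m-m_j$, this gives (c).

*Case (ii): $j$ is reserved.* Here $p_j=m_j=0$ and $|Z_j|\le v-L+m$, so (a) holds. Inequality (9) implies $N(u+v-L)\le(I-1)uv$, and hence $N/u\le I-1$ because $u\ge L$. The left side of (b) equals $p_{j(r)}\le\lceil N/u\rceil\le I$. Finally, each mark takes part as second entry in at most $\lceil N/u\rceil-1\le N/u$ collisions. Therefore

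$$N+|Y_j|\le N+(v-L+m)\frac Nu\le(I-1)(v+m),$$

which gives (c).

The last assertion of the theorem is the case $u=J-2$, $v=K-3$. □

The following consequence should be compared with the necessary conditions (4).

**Corollary III.3.** *Let $0<\varepsilon<1$. The BTD is generically unique if*

$$\min\{J,K\}\ge L+\frac{12}{\varepsilon},\qquad R\le\frac\varepsilon8(J-L)(K-L),\qquad D\le(1-\varepsilon)(I-1)JK .$$

*Proof.* Put $x=J-L$ and $y=K-L$, and take $u=J-\lfloor\varepsilon x/2\rfloor$ and $v=K-\lfloor\varepsilon y/2\rfloor$. Then $u\ge L+x/2$ and $v\ge L+y/2$. Since $\varepsilon x,\varepsilon y\ge12$, we also have $J-u-1\ge\varepsilon x/4$ and $K-v-2\ge\varepsilon y/4$. This proves (8). The left side of (9) is at most $D$, and $uv\ge(1-\varepsilon/2)^2JK\ge(1-\varepsilon)JK$. So (9) holds. □

Theorem III.2 reserves about $R/(K-L)$ rows or more. When each term occupies fewer than half of the rows, none need be reserved, and the loss in each dimension is an absolute constant.

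**Theorem III.4.** *Assume that*

$$J\ge K,\qquad J\ge2L+2,\qquad K\ge L+3\Big\lceil\frac R{J-1}\Big\rceil+4 .$$

*Then the BTD is generically unique if*

$$D\le(I-2)(J-1)(K-3). \tag{10}$$

*Proof.* Put $J'=J-1$, $K'=K-1$ and $m=\lceil R/J'\rceil+1$, so that $J'\ge2L+1$ and $K'\ge L+3m$. By (10), $I\ge3$. We verify the conditions of Theorem II.4 in the format $J'\times K'\times I$, and then Theorem II.2 applies.

Let $H=\sum L_r(J'+K'-L_r)$. Since $D\ge H+(I-2)R$ and $mJ'\le R+2J'$, inequality (10) gives

$$H\le(I-2)J'(K'-m). \tag{11}$$

Now $H=NK'+\sum L_r(J'-L_r)$ and $K'-m\le J'-1$. Also $L_r(J'-L_r)\ge(J'-1)\max\{1,L_r/2\}$. Hence (11) implies

$$I-2\ge\frac N{J'}+\max\Big\{\frac R{J'},\frac N{2J'}\Big\}.$$

Put $p=\lceil N/J'\rceil$ and $h=I-p$. Then $h-1>\max\{R/J',N/(2J')\}$, and therefore

$$h\ge m,\qquad p\le2h-2. \tag{12}$$

Apply Lemma III.1 with $n=J'$, and number the rows modulo $J'$. In each row $i$, choose $\min\{p_i,h\}$ members $s$ of $P_i$, including all of $M_i$, and set $\ell(s,i)=i+L$. This is possible by (12). For the other members of $P_i$ set $\ell(s,i)=i+L+1$. Both targets lie outside $U_s$, because $U_s$ is a cyclic interval of length at most $L$ containing $i$, and $J'\ge2L+1$.

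Since $Z_j\subset M_{j-L}\cup M_{j-L-1}$, condition (a) follows from $L+3m\le K'$.

The left side of (b) is at most $h$ if $r\in M_{j-L}$, and at most $1+p-h\le h$ if $r\in M_{j-L-1}$. As $h\le I-p_j$, condition (b) holds.

For (c), Lemma III.1(i) gives

$$|Y_j|\le m\big(\min\{p,h\}+\max\{0,p-h\}\big)=mp\le m(p_j+1).$$

Using Lemma III.1(ii), then (11) and $3m\le K'$, we obtain

$$\begin{aligned}p_j(K'-m)+\sum_{s\notin P_j}L_s+|Y_j|&\le N+\sum_{s\in P_j}(K'-L_s)+m\\&\le H/J'+K'+m\\&\le I(K'-m).\end{aligned}$$

Since $m_j\le m$, this proves (c). □

**Corollary III.5.** *Let $J\ge K\ge L+2I$. Assume that $2L+2\le J$ or that $2L_1+1\ge J$; one of these always holds if the ranks are equal. Then the BTD is generically unique if $D\le(I-4)JK$, and it is not generically unique if $D>IJK$.*

*Proof.* The negative statement is in Remark I.4. Suppose that $D\le(I-4)JK$, so that $I\ge5$.

*Case (i): $2L+2\le J$.* Since $2I\le K\le J$,

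$$(I-2)(J-1)(K-3)\ge(I-2)JK-4IJ\ge(I-4)JK,$$

so (10) holds. Combining (10) with $D\ge R(J+K)\ge2RK$ gives $R/(J-1)<(I-2)/2$. Thus

$$3\lceil R/(J-1)\rceil+4\le\tfrac32(I-1)+4\le2I,$$

and Theorem III.4 applies.

*Case (ii): $2L_1+1\ge J$.* Each term satisfies $L_r(J+K-L_r)\ge(J-1)(J+2)/2\ge JK/2$. Hence $R\le2(I-4)\le K-L-2$. Moreover,

$$(I-1)(J-2)(K-3)\ge(I-1)JK-5IJ\ge(I-4)JK\ge D,$$

and the last assertion of Theorem III.2 applies. □

Some loss in the number of slices is unavoidable, even when $J$ and $K$ are large.

**Example III.6.** Let $I=2$, $R=3$, $L_1=L_2=L_3=L$ and $J=K=3L-1$. Generic column spaces $B_1,B_2,B_3$ are pairwise independent, but their sum is not direct. So there are $b_r\in B_r$ with $b_1+b_2+b_3=0$ and $b_1,b_2$ independent. Choose $c_r\in C_r$ in the same way. The nonzero matrix

$$F=b_1\otimes c_2-b_2\otimes c_1=b_2\otimes c_3-b_3\otimes c_2$$

satisfies $F\otimes a_r\in\Theta_r$ for $r=1,2,3$. The three vectors $a_r\in\mathbb C^2$ are dependent, so the format is defective.

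As $L\to\infty$, the ratio $D/(JK)$ tends to $5/3=I-1/3$. Consequently the factor $I-1$ in Corollary III.3 cannot be replaced by $I-\theta$ for any $\theta<1/3$.

**Remark III.7.** Theorem 1.8(i) in the arXiv version of [4] states that a generic tensor of the form (1) has finitely many decompositions whenever $D<IJK$, $K\ge J>L$, $I\ge2$ and $\binom JL\ge R$. Example III.6 with $L=3$ meets these hypotheses, since $D=120<128$, and it is defective. That statement therefore needs further assumptions, and we have not used it.

## IV. EXAMPLES IN BLIND SIGNAL SEPARATION

Suppose that $I$ sensors record noiseless linear mixtures of $R$ sources, and that each source is a generic $251\times251$ matrix of rank $L$. For a generic mixing matrix, uniqueness of (1) means that the mixtures determine the sources up to order and scale.

The table compares the largest $R$ covered by [5, Table 1.1], a value of $R$ covered by Section III, and the largest $R$ permitted by (4). The entries are obtained by substitution in the stated inequalities.

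| $I$ | $L$ | From [5] | This paper | Upper bound | Result used |
|---|---|---|---|---|---|
| 20 | 25 | 20 | 99 | 105 | Theorem III.2, $(u,v)=(249,248)$ |
| 50 | 150 | 50 | 58 | 59 | Theorem III.2, $(u,v)=(249,248)$ |
| 50 | 100 | 50 | 76 | 78 | Theorem III.2, $(u,v)=(249,248)$ |
| 50 | 5 | 51 | 1207 | 1243 | Theorem III.2, $(u,v)=(244,244)$ |
| 200 | 2 | 200 | 10238 | 10508 | Theorem III.4 |

Genericity here refers to all matrices of the given ranks, so sources with additional structure, such as the Hankel matrices of [2], [3], need a separate argument. Unlike De Lathauwer's criterion, our theorems do not test an individual tensor. When a factor has full column rank, the conditions of [3], [5] also cover some boundary formats that ours do not.
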